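# Causes for Query Answers under Inclusion Dependencies: A Direct Proof of NP-Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Salimi and Bertossi defined causes for query answers under integrity constraints, and found that deciding causality can be NP-complete, in data complexity, for a conjunctive query and inclusion dependencies. Their argument goes through view updates and view-conditioned causality. In this work we give a direct proof: the problem is in NP for every such query and set of dependencies, and one short Karp reduction from 3-colorability makes it NP-hard for a fixed query and a single inclusion dependency. The same construction yields their hardness results for view-conditioned causality and for Datalog responsibility.

## 1 Introduction

A user who is surprised by a query answer may want to know which stored tuples are behind it. In [8], this question was formalized by means of the actual causation of [7]: a tuple is a cause for an answer if, possibly after some other deletions, the answer stands or falls with that tuple. This is known as *query-answer causality* (QA-causality). For a fixed conjunctive query, causes can be recognized in polynomial time [8].

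In [10], Salimi and Bertossi extended the notion to databases with integrity constraints, by requiring that the hypothetical deletions preserve the constraints. Their main complexity result [10, Prop. 9] says that, under inclusion dependencies, deciding causality for conjunctive queries becomes NP-complete. As made explicit in [3, sec. 5], the lower bound asserts that some fixed query and dependency give a hard problem.

In [10], and in its journal version [2], hardness is reached in four steps:

1. Deleting a tuple from a view without side effects on the view is NP-hard [4, Thm. 2.1].
2. That problem reduces to the existence of a *view-conditioned* cause, a notion from [9].
3. The existence of such a cause is Turing-reducible to deciding whether a given tuple is one [10, Prop. 4].
4. View-conditioned causes are simulated by causes under constraints [10, Prop. 8].

In this work we replace all four steps by one observation. Consider the constraint "every vertex has a color" and the query "some edge has equally colored ends". Give every vertex of a graph all three colors, allow these colors to be deleted, and attach a loop to one vertex. *The loop is a cause for the query exactly when the graph is 3-colorable.*

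The proof of the main theorem uses no outside result except the NP-hardness of 3-colorability. It gives a Karp reduction, and its constraint is an inclusion dependency in the strict sense, with one atom on each side. The latter is not automatic in step 4. That step is printed without proof in [10], and the argument left in the paper's LaTeX source uses the constraint $\forall \bar x(V(\bar x)\to\mathcal Q(\bar x))$, whose right-hand side is an entire conjunctive query.

The query we use is well known from lower bounds for certain answers, e.g. in the work of Abiteboul and Duschka on materialized views [1]. Adding one tuple as a switch is also a familiar device, used for instance in [11] for causality in Datalog with negation. What we contribute is their application to causality under inclusion dependencies, for which we know of no earlier direct proof.

Theorem 1 in Section 4 is the main result. The three propositions after it are supplements, and are not needed for its proof. The first shows that hardness persists when every tuple may be deleted, using an encoding due to Chomicki and Marcinkowski [5]. The other two reprove Propositions 3–5 of [10] with the coloring construction.

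## 2 Preliminaries

An *instance* $D$ is a finite set of ground atoms, called *tuples*, over a fixed relational schema. A *conjunctive query* (CQ) $\mathcal Q(\bar x)$ is an existentially quantified conjunction of atoms with free variables $\bar x$. Its set of answers on $D$ is $\mathcal Q(D)=\{\bar a \mid D\models\mathcal Q(\bar a)\}$. If $\bar x$ is empty, the query is *Boolean*, and we omit $\bar a$ throughout.

A *Boolean Datalog query* is a positive Datalog program $\Pi$ with a propositional goal $\mathit{ans}$. It is true in $D$ when $\mathit{ans}$ can be derived from $\Pi\cup D$.

An *inclusion dependency* (IND) is a sentence $\forall\bar x\,(P(\bar x)\to\exists\bar y\,R(\bar x',\bar y))$, where $P$ and $R$ are database predicates, $\bar x'\subseteq\bar x$, and the variables $\bar y$ are new. Sets of INDs are finite.

We work in *data complexity*: queries and constraints are fixed. So CQs, Datalog queries and INDs can all be evaluated in polynomial time. Hardness always refers to polynomial-time many-one (Karp) reductions.

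A *graph* $G$ is undirected and loop-free, with vertex set $V=\{1,\dots,n\}$, $n\ge 1$. A map $f:V\to\{\mathsf r,\mathsf g,\mathsf b\}$ is a *proper coloring* if $f(u)\ne f(v)$ for every edge $\{u,v\}$. Deciding whether a given graph has one, i.e. is *3-colorable*, is NP-complete [6].

## 3 Causes and Their Decision Problems

The notions in this section come from [8, 9, 10]. An instance is given with a partition $D=D^n\cup D^x$. The *endogenous* tuples, in $D^n$, may be deleted. The *exogenous* ones, in $D^x$, may not.

**Definition 1.** Let $\Sigma$ be a set of constraints, with $D\models\Sigma$ and $D\models\mathcal Q(\bar a)$. A tuple $\tau\in D^n$ is an *actual cause for $\bar a$ under $\Sigma$* if some $\Gamma\subseteq D^n$, called a *contingency set*, satisfies:

- (a) $D\smallsetminus\Gamma\models\mathcal Q(\bar a)$.
- (b) $D\smallsetminus\Gamma\models\Sigma$.
- (c) $D\smallsetminus(\Gamma\cup\{\tau\})\not\models\mathcal Q(\bar a)$.
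- (d) $D\smallsetminus(\Gamma\cup\{\tau\})\models\Sigma$.

The *causality decision problem* $\mathcal{CDP}(\mathcal Q,\Sigma)$ asks, given $(D,\bar a,\tau)$, whether $\tau$ is such a cause. ∎

When $\Sigma=\emptyset$, we write $\mathcal{CDP}(\mathcal Q)$. The *responsibility* of $\tau$ is $1/(1+|\Gamma|)$ for a smallest contingency set $\Gamma$, and $0$ if there is none. The problem $\mathcal{RDP}(\mathcal Q)$ asks whether, without constraints, the responsibility exceeds a given threshold $\theta\in\{0,1,\frac12,\frac13,\dots\}$.

### 3.1 View-conditioned causes

Here there are no constraints, but the other answers have to survive. A tuple $\tau\in D^n$ is a *view-conditioned cause* (vc-cause) for $\bar a\in\mathcal Q(D)$ if some contingency set $\Gamma\subseteq D^n$ satisfies

$$D\smallsetminus\Gamma\models\mathcal Q(\bar a)\qquad\text{and}\qquad \mathcal Q\big(D\smallsetminus(\Gamma\cup\{\tau\})\big)=\mathcal Q(D)\smallsetminus\{\bar a\}.$$

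The corresponding causality and responsibility problems are denoted by $\mathcal{VCDP}(\mathcal Q)$ and $\mathcal{VRDP}(\mathcal Q)$.

## 4 Causality and Graph Coloring

Read $N(x)$ as "$x$ is a vertex", $E(x,y)$ as "an edge joins $x$ and $y$", and $C(x,z)$ as "$x$ has color $z$". We fix the following IND and Boolean CQ:

$$I:\ \ \forall x\,\big(N(x)\to\exists z\,C(x,z)\big),$$

$$\mathcal Q_0:\ \ \exists x\exists y\exists z\,\big(E(x,y)\wedge C(x,z)\wedge C(y,z)\big).$$

**Theorem 1.** For every CQ $\mathcal Q$ and every set $\Sigma$ of INDs, $\mathcal{CDP}(\mathcal Q,\Sigma)$ is in NP. Moreover, $\mathcal{CDP}(\mathcal Q_0,\{I\})$ is NP-complete.

**Proof:** For membership, guess $\Gamma$ and check the conditions of Definition 1 in polynomial time.

For hardness, given a graph $G$, let $\tau:=E(1,1)$, and build in polynomial time the instance $D$ with

$$D^x:=\{N(v)\mid v\in V\}\ \cup\ \{E(u,v)\mid \{u,v\}\text{ is an edge of }G\},$$

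$$D^n:=\{C(v,c)\mid v\in V,\ c\in\{\mathsf r,\mathsf g,\mathsf b\}\}\ \cup\ \{\tau\}.$$

It satisfies $I$ and $\mathcal Q_0$. We claim that $G$ is 3-colorable iff $\tau$ is an actual cause for $\mathcal Q_0$ under $\{I\}$.

Let $f$ be a proper coloring, and take $\Gamma_f:=\{C(v,c)\in D^n\mid c\ne f(v)\}$. Every vertex keeps a color, so (b) and (d) hold. The tuples $E(1,1)$ and $C(1,f(1))$ make $\mathcal Q_0$ true, so (a) holds. Once $\tau$ is also deleted, every $E$-tuple joins two vertices with no common color, so (c) holds.

Conversely, let $\Gamma$ be a contingency set for $\tau$, and let $D':=D\smallsetminus(\Gamma\cup\{\tau\})$, which contains $D^x$. By (d), each vertex $v$ has a color $f(v)$ with $C(v,f(v))\in D'$. By (c), no edge $\{u,v\}$ has $f(u)=f(v)$. So $f$ is a proper coloring. ∎

**Example 1.** Let $G$ be the complete graph on four vertices. Without constraints, $\tau$ is a cause: delete all the colors of vertices $2,3,4$, and only the loop makes $\mathcal Q_0$ true. Under $I$, this deletion is forbidden. All four vertices must keep a color, so two of them share one, and $\mathcal Q_0$ stays true without the loop. Hence $\tau$ is not a cause under $I$. ∎

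### 4.1 Instances without exogenous tuples

The reduction above uses exogenous tuples, as Definition 1 allows. They can be avoided by means of a cyclic IND. The following encoding of clauses as a cycle is adapted from [5, Thm. 9 in the arXiv version], where it is used for repair checking. Our query takes over the role that a functional dependency has there. Let

$$J:\ \ \forall u\,v\,x\,y\,\big(R(u,v,x,y)\to\exists v'x'y'\,R(v,v',x',y')\big),$$

$$\mathcal Q_1:\ \ \exists u\,v\,u'v'x\,y\,\big(R(u,v,x,y)\wedge R(u',v',y,x)\big).$$

**Proposition 1.** $\mathcal{CDP}(\mathcal Q_1,\{J\})$ is NP-complete, even on instances with $D^x=\emptyset$.

**Proof:** Membership is part of Theorem 1. We reduce from the satisfiability of a CNF formula with nonempty clauses $c_1,\dots,c_m$, $m\ge1$. Treat literals as constants, and write $\bar\ell$ for the complement of $\ell$. Put $i^+:=i+1$ for $i<m$, and $m^+:=1$. With $*$ a fresh constant, let

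$$\tau:=R(0,1,*,*),\qquad D=D^n:=\{\tau\}\cup\{R(i,i^+,\ell,\bar\ell)\mid 1\le i\le m,\ \ell\in c_i\}.$$

Then $D\models J$, and $\tau$ alone makes $\mathcal Q_1$ true.

Given a satisfying assignment, let $\Gamma$ consist of the tuples whose third argument is a false literal. Each of $1,\dots,m$ still occurs as a first argument, so $J$ holds with or without $\tau$. The query is true with $\tau$. It is false without $\tau$, since two true literals are never complementary.

Conversely, let $\Gamma$ be a contingency set for $\tau$. By (a) and (c), $\tau\notin\Gamma$. Starting from $\tau$ and applying (b) repeatedly, we find a tuple $R(i,i^+,\ell_i,\bar\ell_i)\in D\smallsetminus\Gamma$ for each $i=1,\dots,m$. By (c), no two of the literals $\ell_i\in c_i$ are complementary. Making them all true satisfies the formula. ∎

## 5 Causality, Views and Datalog

In Theorem 1, the only task of $I$ is to keep every vertex colored. The other answers to a query can do the same, and so can a recursive rule.

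All the problems in this section are in NP: guess $\Gamma$, evaluate the query on the instances involved and, for responsibility, also check that $1/(1+|\Gamma|)>\theta$. Each causality problem is the case $\theta=0$ of its responsibility problem. So we only have to prove that the causality problems are hard.

**Proposition 2** (cf. [10, Props. 4 and 5]). For every CQ $\mathcal Q$, the problems $\mathcal{VCDP}(\mathcal Q)$ and $\mathcal{VRDP}(\mathcal Q)$ are in NP. Both are NP-complete for

$$\mathcal Q_2(w):\ \ \exists x\exists y\exists z\,\big(T(x,y,w)\wedge C(x,z)\wedge C(y,z)\big).$$

**Proof:** Given $G$, let $D^x$ consist of $T(v,v,v)$ for each vertex $v$, and $T(u,v,0)$ for each edge $\{u,v\}$. Let $D^n$ consist of the $3n$ color tuples of Theorem 1 and $\tau:=T(1,1,0)$. Then $\mathcal Q_2(D)=V\cup\{0\}$.

Consider any $D'$ with $D^x\subseteq D'\subseteq D\smallsetminus\{\tau\}$. A vertex $v$ is an answer on $D'$ iff it has a color in $D'$. The constant $0$ is an answer iff the ends of some edge share a color in $D'$.

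If $\tau$ is a vc-cause for $0$, some such $D'$ has $\mathcal Q_2(D')=V$. Choosing one remaining color per vertex then gives a proper coloring. Conversely, for a proper coloring $f$, we have $D\smallsetminus\Gamma_f\models\mathcal Q_2(0)$ and $\mathcal Q_2(D\smallsetminus(\Gamma_f\cup\{\tau\}))=V$. So $\tau$ is a vc-cause for $0$. ∎

**Proposition 3** (cf. [10, Prop. 3]). For every Boolean Datalog query $\Pi$, the problems $\mathcal{CDP}(\Pi)$ and $\mathcal{RDP}(\Pi)$ are in NP. Both are NP-complete for the program

$$\begin{aligned}
P(x)&\leftarrow L(x).\\
P(x)&\leftarrow S(x,y),\ C(x,z),\ P(y).\\
\mathit{ans}&\leftarrow E(x,y),\ C(x,z),\ C(y,z),\ P(x).
\end{aligned}$$

**Proof:** Take $D$ and $\tau$ from Theorem 1, and add the exogenous tuples $L(n+1)$ and $S(v,v+1)$, for $v\in V$. After any deletion of endogenous tuples, $P(v)$ is derivable for a vertex $v$ iff each of $v,\dots,n$ still has a color. In particular, $P$ does not depend on $\tau$.

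Let $f$ be a proper coloring. After deleting $\Gamma_f$, $P$ holds for every vertex, so the program agrees with $\mathcal Q_0$, with or without $\tau$. Hence $\Gamma_f$ is a contingency set for $\tau$.

Conversely, suppose that $\mathit{ans}$ is derivable from $D\smallsetminus\Gamma$, but not from $D':=D\smallsetminus(\Gamma\cup\{\tau\})$. The last rule must have been applied with $\tau=E(1,1)$, so $P(1)$ holds. Therefore every vertex $v$ has a color $f(v)$ in $D'$, and $P(v)$ is derivable from $D'$. An edge $\{u,v\}$ with $f(u)=f(v)$ would now derive $\mathit{ans}$ from $D'$. So $f$ is a proper coloring. ∎

## 6 Conclusions

The hardness of QA-causality under inclusion dependencies can be explained without view updates. An existential dependency forces a counterfactual instance to retain one of several alternatives, while the falsity of the query forbids certain combinations of them. Together these two requirements express graph coloring, and a single loop turns the coloring question into a question about a cause. We have treated specific hard queries, and have not attempted to classify which pairs of a CQ and a set of INDs are hard.
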